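\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assump}{Assumption}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Pd}{\hat{\mathbb P}}
\newcommand{\prior}{\pi_{\mathrm p}}
\newcommand{\trisk}{\tilde R}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\wid}{\mathrm{wid}}
\newcommand{\rad}{\mathrm{rad}}
\newcommand{\clip}{\mathrm{clip}}
\newcommand{\Bb}{\mathcal B}
\newcommand{\Bmin}{B^{\min}_{\mathrm{Cat},\lambda}}

\title{How many layers can PAC-Bayes see?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We characterise what PAC-Bayes can certify when the prior is the Gaussian initialisation of a wide, fully connected network with smooth activation and fixed depth. Suppose that the network has width $w$ and more than $j$ layers, and that there are $n=w^\beta$ samples, where $1-1/j<\beta<1-1/(j+1)$. Then the best guarantee matches the error of the best threshold circuit of depth $j$ over low-degree monomials, up to a change in the circuit's size. Further layers of the network make no difference, and the true risk of the Bayesian posterior obeys the same limit. The proof extends the linearisation of wide networks to an expansion whose order is the number of learned layers.
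\end{abstract}

\section{Introduction}
A risk certificate bounds the error of a predictor on unseen data. PAC-Bayes theory obtains one from the training sample alone, by comparing a randomised predictor, the \emph{posterior}, with a \emph{prior} fixed in advance \citep{alquier}. It has produced non-vacuous certificates for neural networks \citep{dr}, the tightest of which use a prior that was trained on part of the data \citep{perez} or designed to reward compression \citep{lotfi}.

\citet{pw} ask whether such results explain anything. They show that, for most bounds, the best guarantee is determined by the law of the risk under the prior, and is small only if accurate predictors have enough prior mass. They doubt that deep learning has a natural data-free prior with this property, since the Gaussian initialisation ignores its input when first the width and then the depth tend to infinity. \citet{valle} argue from experiments that this same prior favours simple functions enough to account for generalisation. To weigh the two views, one needs to know which tasks receive enough mass from the Gaussian initialisation of a \emph{finite} network.

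The events that matter have probability as small as $e^{-n}$. Gaussian process limits \citep{lee} and their quantitative versions \citep{basteri} have errors polynomial in the width $w$, so they do not resolve such events. Large deviation principles \citep{papa} reach probabilities $e^{-\Theta(w)}$, for a dataset that stays fixed as $w$ grows. \citet{buzaglo} bound the mass of a narrow teacher from below, with an exponent at least linear in $w$. Closest to our question, \citet{rubin} use scaling arguments to compare the prior cost of a kernel solution with that of specialised neurons. Their idea of pricing specialised neurons also underlies our construction.

We prove upper and lower bounds with matching exponents, for every fixed depth. They show that an overparameterised network acquires its layers one at a time, at the sample sizes
\[
n\approx w^{1/2},\quad w^{2/3},\quad w^{3/4},\quad\dots
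\]
Below the first threshold, PAC-Bayes certifies only what a low-degree polynomial achieves. Each threshold adds one layer of threshold gates on top of these polynomials. The main tool is that, within squared distance $K$ of a random initialisation, a network of any fixed depth agrees with a model of depth $j$ up to an error of order $\sqrt K\,(K\log w/w)^{j/2}$.

\paragraph{Structure.} Section~\ref{sec:setting} introduces the networks and circuits, and Section~\ref{sec:pb} recalls the link between PAC-Bayes bounds and prior mass. Section~\ref{sec:main} contains our main results on this mass. Section~\ref{sec:catoni} applies them to Catoni's bound and to two explicit tasks. Section~\ref{sec:impl} discusses the consequences for deep learning, and Section~\ref{sec:conc} the limitations. Proofs not given in the text are in the appendix.

\section{Notation and setting}\label{sec:setting}
\paragraph{Notation.} We write $\pi[f]$ for the expectation of $f$ under $\pi$, $|\cdot|$ for the Euclidean norm, and $\|\cdot\|$ for the operator norm. Scalar functions and products act entrywise on vectors.

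\paragraph{Setting.} A \emph{task} is a distribution $\Pd$ of pairs $(x,y)\in\{\pm1\}^d\times\{\pm1\}$. The network has $L\ge2$ weight layers and is defined by
\[
h^0=x/\sqrt d,\qquad z^\ell=W^\ell h^{\ell-1}+b^\ell,\qquad h^\ell=\sigma(z^\ell)/\sqrt w,\qquad f_\theta(x)=z^L,
\]
where $z^\ell\in\R^w$ for $\ell<L$ and $z^L\in\R$. The vector $\theta$ collects all weights and biases. Under the prior $\prior$, its entries are independent standard Gaussians. This is the usual initialisation, with weight variance equal to the inverse fan-in. The population risk is $\trisk(\theta)=\Pd(yf_\theta(x)\le0)$, and $R(\theta)$ is its empirical version on $n$ independent samples.

The activation $\sigma$, the depth $L$ and two numbers $A\ge1$, $\kappa>0$ are fixed, and $d\le w\le d^A$. Constants $C,c>0$ may change from line to line. They may depend on these quantities and on the fixed parameters of a statement, but never on $d$, $w$, the task, or the budgets $K$ and $S$ below. All statements are for $w$ large enough in terms of the same fixed quantities.

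\begin{assump}\label{as:act}
The activation extends holomorphically to a strip around $\R$, on which $\sigma'$ is bounded. For either $r=0$ or $r=1$, there are reals $\sigma_+\ne\sigma_-$ such that $\sigma^{(r)}(\pm u)=\sigma_\pm+O(1/u)$ as $u\to+\infty$.
\end{assump}
This covers tanh, erf, the logistic function, softplus, GELU and SiLU. It implies that $\sigma$ is not a polynomial, and that each of its derivatives of positive order is bounded on $\R$.

\begin{assump}\label{as:task}
Two independent inputs satisfy $|\langle x,x'\rangle|\le d^{1-\kappa}$ with probability at least $1-\exp(-d^\kappa)$.
\end{assump}
This holds for uniform inputs with arbitrary labels. It serves only to exclude very small margins. If the loss counts every example with $yf_\theta(x)\le1$ as an error, our theorems hold for all tasks.

A task is \emph{sparse} if there is a set $I$ of at most $d^{1-\kappa}$ coordinates such that $(x_I,y)$ is independent of the remaining coordinates $x_{I^c}$. Any task becomes sparse, and satisfies Assumption~\ref{as:task}, once $d^2$ irrelevant uniform bits are appended to its input.

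\begin{definition}
A \emph{threshold gate} with inputs $g_i\in\{\pm1\}$ outputs $+1$ if $a_0+\sum_ia_ig_i\ge0$, and $-1$ otherwise. In a \emph{circuit of depth $j$ and size $S$}, layer $0$ consists of the monomials $x_U=\prod_{i\in U}x_i$ with $|U|\le k$, for some $k\ge0$ such that $(d+1)^k\le S$. Each of the layers $1,\dots,j$ has at most $S$ gates, which read the previous layer with integer coefficients in $[-S,S]$. Layer $j$ has a single gate. We write $\err_j(S)$ for the least error of such a circuit on the task.
\end{definition}
At polynomial size, these are the usual bounded-weight threshold circuits, fed with monomials of constant degree.

\section{PAC-Bayes bounds and prior mass}\label{sec:pb}
As in \citet{pw}, our running example is Catoni's bound \citep[Theorem 2.1]{alquier}. For fixed $\lambda>0$ and $\delta\in(0,1)$, with probability at least $1-\delta$, every posterior $\pi$ satisfies
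\begin{equation}\label{eq:cat}
\pi[\trisk]\le\pi[R]+\lambda\KL(\pi,\prior)+\lambda\log\frac1\delta+\frac1{8n\lambda}.
\end{equation}
We write $\Bmin$ for the minimum of the right-hand side, which the Gibbs posterior attains. The right-hand side is at least $\sqrt{\KL(\pi,\prior)/(2n)}$, so a useful posterior has divergence at most $2n$. Moreover, by data processing, every event $E$ satisfies
\begin{equation}\label{eq:mass}
\pi(E)\log\frac1{\prior(E)}\le\KL(\pi,\prior)+\log2.
\end{equation}
We must therefore locate the quantile of order roughly $e^{-n}$ of the risk under the prior.

\section{Impact of the width on the prior mass of good predictors}\label{sec:main}
First, we show that wide networks are shallow near their initialisation. Second, we deduce that the prior gives very little mass to networks that outperform shallow circuits. Finally, we construct posteriors that simulate these circuits at the matching cost.

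\subsection{Wide networks are shallow near their initialisation}
Fix an input and two parameter vectors $\theta_0$ and $\theta$. Let $z_0$ and $z$ be their pre-activations. Starting from $z_0$, we approximate $z$ by Newton's method, applied to all layers at once:
\begin{equation}\label{eq:newton}
z^1_{t+1}=z^1,\qquad
z^{\ell+1}_{t+1}=\frac{W^{\ell+1}}{\sqrt w}\Big(\sigma(z_t^\ell)+\sigma'(z_t^\ell)(z^\ell_{t+1}-z_t^\ell)\Big)+b^{\ell+1}.
\end{equation}
The weights here are those of $\theta$. This scheme has been used to evaluate networks in parallel \citep{danieli}. We use it because one iteration, across the whole network, can be carried out by a single layer of threshold gates.

\begin{theorem}\label{thm:newton}
Fix $B\ge1$. Let $K$ be an integer with $1\le K\le w/\log w$, and let $x$ be any input. With probability at least $1-w^{-B}$ over $\theta_0\sim\prior$, for every $\theta$ with $|\theta-\theta_0|^2\le K$ and every $t\ge1$,
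\[
\big|f_\theta(x)-z_t^L(x)\big|\le C\sqrt K\left(\frac{K\log w}{w}\right)^{t/2}.
\]
\end{theorem}

The case $t=1$ is a version of the known linearisation of wide networks \citep{jacot,liu,banerjee}, which is accurate up to $K\approx\sqrt w$. Taylor expansions of higher order \citep{bai} require each pre-activation to move little, whereas here some may move by order $\sqrt K$. The $t$-th iterate remains accurate up to $K\approx w^{t/(t+1)}$.

The reason is that only $O(K)$ neurons can move far enough to behave nonlinearly. The random weights spread their effect over all $w$ neurons of the next layer, so only a fraction of about $\sqrt{K/w}$ of it reaches the nonlinear neurons there. The proof is in Appendix~\ref{app:newton}.

\subsection{An upper bound on the prior mass}
By Gaussian isoperimetry, all but a fraction $e^{-K}$ of the prior lies within distance $\sqrt{2K}$ of the typical initialisations. Theorem~\ref{thm:newton} thus also describes rare draws from the prior.

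\begin{theorem}\label{thm:upper}
Let $j\ge1$ and $0<\beta<1-1/(j+1)$. There is $\tau>0$, depending only on $\beta$ and $j$, such that
\[
\prior\Big(\trisk<\err_j(S_+)-w^{-\tau}\Big)\le\exp(-w^\beta),
\]
where $S_+=w^C$ if the task is sparse, and $S_+=\exp((\log w)^C)$ in general.
\end{theorem}
The depth $L$ affects the size of the circuit, but not its depth. The proof is in Appendix~\ref{app:upper}.

\subsection{A matching lower bound}
\begin{theorem}\label{thm:lower}
Let $1\le j<L$, and let $\mathsf c$ be a circuit of depth $j$ and size $S\le w^{1/j}/4$. There are a posterior $\pi$ and a constant $C_L$, depending only on $L$, such that
\[
\KL(\pi,\prior)\le(S\log w)^{C_L}\,w^{1-1/j}
\]
and, for every input $x$,
\[
\pi\big(\mathsf c(x)f_\theta(x)<\log w\big)\le CS^4/\sqrt w,\qquad \pi\big[f_\theta(x)^2\big]\le(S\log w)^{C_L}.
\]
\end{theorem}
The lower layers of the network are left at the prior, where they already contain all low-degree monomials \citep[compare][]{daniely}. Each gate in layer $i$ of the circuit is then copied onto $m_i$ pairs of neurons. Up to factors depending on $S$ and $\log w$, a neuron that reads such a gate pays $w/m_i$ in divergence, so layer $i+1$ pays $m_{i+1}w/m_i$. The choice $m_i\approx w^{1-i/j}$ makes all these costs equal. The details are in Appendix~\ref{app:lower}.

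\section{Catoni's bound under the Gaussian prior}\label{sec:catoni}
Combining the two bounds gives the following (see Appendix~\ref{app:catoni}).

\begin{theorem}\label{thm:catoni}
Fix $j\ge1$, $\beta>0$ and $\delta\in(0,1)$, and let $n=\lceil w^\beta\rceil$. There is $\tau>0$, depending only on $\beta$, $j$ and $L$, with the following properties.
\begin{enumerate}
\item If $\beta<1-1/(j+1)$, every posterior with $\KL(\pi,\prior)\le n\log w$ satisfies $\pi[\trisk]\ge\err_j(S_+)-w^{-\tau}$. Hence, for each $\lambda>0$, with probability at least $1-\delta$,
\[
\Bmin\ge\err_j(S_+)-w^{-\tau}.
\]
\item If $\beta>1-1/j$ and $j<L$, then for $\lambda=w^{2\tau}/n$, with probability tending to one,
\[
\Bmin\le\err_j(w^\tau)+w^{-\tau}.
\]
\end{enumerate}
\end{theorem}

Between two consecutive thresholds, both parts apply with the same $j$ (Table~\ref{tab}). The first part also limits the PAC-Bayes-kl bound \citep{maurer}, which is at least $1-1/w$ when the divergence exceeds $n\log w$.

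\begin{table}[ht]
\centering
\begin{tabular}{lc}
\toprule
Width & Depth of the circuits that can be certified\\
\midrule
$n^2\ll w$ & $1$\\
$n^{3/2}\ll w\ll n^2$ & $2$\\
$n^{4/3}\ll w\ll n^{3/2}$ & $3$\\
$n^{(j+1)/j}\ll w\ll n^{j/(j-1)}$ & $j$\\
\bottomrule
\end{tabular}
\caption{The regimes of Theorem~\ref{thm:catoni}, for any fixed $L>j$. Here $\ll$ denotes a gap by a power of $n$.}\label{tab}
\end{table}

For sparse tasks, this determines the critical exponent exactly. Call a sequence of tasks, indexed by $d$, \emph{certifiable at exponent $\beta>0$} if $\Bmin\to0$ in probability for some temperatures $\lambda$ and some integer $A$, with $w=d^A$ and $n=\lceil w^\beta\rceil$.

\begin{corollary}\label{cor:exp}
Consider a sequence of sparse tasks. Let $j^\star$ be the least $j$ such that $\err_j(d^C)\to0$ for some $C$, and suppose that $j^\star<L$. The sequence is certifiable at every exponent above $1-1/j^\star$, and at none below. If no such $j$ exists, it is certifiable at no exponent below $1$.
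\end{corollary}
\begin{proof}
In the second part of Theorem~\ref{thm:catoni}, $\tau$ does not depend on $A$, so $w^\tau\ge d^C$ for large $A$. Conversely, by the first part, certifiability at $\beta<1-1/(j+1)$ forces $\err_j(w^C)\to0$, and thus $j\ge j^\star$.
\end{proof}

The first two thresholds are met by explicit tasks. Let the inputs be uniform, and set $m=\lfloor\sqrt d\rfloor$ and $p=\lceil\log\log d\rceil$. The \emph{parity} task has label $x_1\cdots x_m$. The label of the \emph{generalised inner product} task is the parity of $m$ conjunctions, taken over disjoint blocks of $p$ bits. Write $\trisk_{\mathrm{ce}}(\theta)=\Pd[\log(1+e^{-yf_\theta(x)})]$ for the population cross-entropy.

\begin{corollary}\label{cor:explicit}
Let $0<\epsilon<1/2$ and $w=d^A$, where the integer $A$ is large enough in terms of $\epsilon$ and $L$.
\begin{enumerate}
\item For parity, any $L\ge3$ and any fixed $r\in(0,1/2)$,
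\[
w^{1/2-\epsilon}\le-\log\prior(\trisk\le r)\le w^{1/2+\epsilon}.
\]
\item For the generalised inner product, any $L\ge4$ and any fixed $r\in(0,\log2)$,
\[
w^{2/3-\epsilon}\le-\log\prior(\trisk_{\mathrm{ce}}\le r)\le w^{2/3+\epsilon}.
\]
\end{enumerate}
\end{corollary}
The proof, in Appendix~\ref{app:explicit}, uses classical correlation bounds from circuit complexity.

\section{Implications for PAC-Bayes in deep learning}\label{sec:impl}
The Gaussian initialisation does better than its infinite-width limit suggests. It certifies small circuits of any depth below $L$ with fewer samples than there are neurons in one layer. In particular, it departs from kernel behaviour at $n\approx\sqrt w$, long before the proportional regime $n\approx w$ in which finite-width effects are often studied \citep{pacelli}.

This prior cannot, however, give a width-independent account of hierarchical learning. At a fixed sample size, widening the network lowers the depth that can be certified, until only a polynomial classifier is left. A prior spread uniformly over circuits of size $S$ pays a divergence polynomial in $S$, whatever the width. This quantifies the advantage of compression priors. It also shows that the scaling of the prior matters: \citet{vaintrob} find that learnability is robust to width under the mean-field scaling.

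The limitation lies in the prior, and a tighter inequality would not remove it for Bayesian learning. The Bayesian posterior for the logistic likelihood minimises the total cross-entropy plus $\KL(\pi,\prior)$. Comparing it with $\pi=\prior$ shows that its divergence is at most $Cn$. By Theorem~\ref{thm:catoni}, its \emph{true} risk is then no better than that of circuits of depth $j$. If a training algorithm learns a deeper task at the same width and sample size, its success cannot be attributed to the Gaussian volume of the solutions.

\section{Conclusion}\label{sec:conc}
With the Gaussian initialisation as prior, the number of layers that PAC-Bayes can account for in a sufficiently deep network is set by $\log n/\log w$, and it changes at the values $1-1/j$.

Our results concern exponents, and the constants are too large to give numerical certificates. The depth is fixed, and the proofs use smoothness, so ReLU networks are not covered. The circuit sizes in our two bounds differ polynomially for sparse tasks, and quasi-polynomially otherwise. Finally, although all our theorems are unconditional, we exhibit explicit tasks only at the first two thresholds, the second in terms of cross-entropy. By Corollary~\ref{cor:exp}, finding a sparse task at every threshold amounts to proving an average-case depth hierarchy for threshold circuits, which to our knowledge is open.

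\appendix
\section{Proofs}
\subsection{Preliminaries}
We use three standard facts \citep{blm,versh,tropp}. In them, $g$ is a standard Gaussian vector and $G$ a standard Gaussian matrix.
\begin{itemize}
\item[(F1)] If $\Psi$ is $1$-Lipschitz, then $\Psi(g)\le\E\Psi(g)+\sqrt{2K}$ with probability at least $1-e^{-K}$. With the same probability, $g$ is within distance $\sqrt{2K}$ of any given set of measure at least $1/2$.
\item[(F2)] Put $\wid\,\mathcal U=\E\sup_{u\in\mathcal U}\langle g,u\rangle$ and $\rad\,\mathcal U=\sup_{u\in\mathcal U}|u|$. A $1$-Lipschitz map does not increase $\wid$ (Sudakov--Fernique). Chevet's inequality states that
\[
\E\sup_{u\in\mathcal U,\,v\in\mathcal V}\langle v,Gu\rangle\le C(\rad\,\mathcal U\;\wid\,\mathcal V+\rad\,\mathcal V\;\wid\,\mathcal U).
\]
\item[(F3)] Let $\xi_1,\dots,\xi_w\in\R^N$ be i.i.d., with $|\xi_i|^2\le M$ and $\E\xi_i\xi_i^\top\succeq\mu\,\mathrm{Id}$. Then $w^{-1}\sum_i\xi_i\xi_i^\top\succeq(\mu/2)\mathrm{Id}$ with probability at least $1-Ne^{-w\mu/(8M)}$.
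\end{itemize}

Call layer $\ell$ of $\theta_0$ \emph{regular} if $\|W_0^\ell\|\le3\sqrt w$ and $|b_0^\ell|\le3\sqrt w$. All layers are regular with probability at least $1-Ce^{-cw}$. Write $M^\ell=W^\ell/\sqrt w$ for $\ell\ge2$. If the first $\ell$ layers are regular and $|\theta-\theta_0|^2\le K\le w$, induction on $\ell$ gives, for every input,
\begin{equation}\label{eq:reg}
\|M^\ell\|\le4,\quad\|M^\ell-M_0^\ell\|\le\sqrt{K/w},\quad|h_0^\ell|\le C,\quad|z_0^\ell|\le C\sqrt w,\quad|z^\ell-z_0^\ell|\le C\sqrt K.
\end{equation}

Let $Z\sim\mathcal N(0,1)$, $q_0=1$ and $q_\ell=\E\sigma(\sqrt{q_{\ell-1}+1}\,Z)^2$. This recursion is Lipschitz. Under the prior, the conditional variance of $|h^\ell|^2$ given $h^{\ell-1}$ is at most $C(1+|h^{\ell-1}|^4)/w$. Hence
\begin{equation}\label{eq:norm}
\prior\big[(|h^\ell|^2-q_\ell)^2\big]\le C/w.
\end{equation}

For $r\ge1$, put $F_r(q,a)=\E\sigma^{(r)}(a+\sqrt{q+1}\,Z)$. This is bounded, and Lipschitz in $q\ge0$. For each $q$ it is nonzero for some $a$, because $\sigma^{(r)}\not\equiv0$ and Gaussian convolution is injective on bounded functions. Let $b\sim\mathcal N(0,1)$ be independent of $g$, let $\chi_a(b)=e^{ab-a^2/2}$, and let $\mathrm{He}_\nu$ be the Hermite polynomial of a multi-index $\nu$ of total degree $r$. Shifting $b$ and integrating by parts in $g$ gives
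\begin{equation}\label{eq:herm}
\E\big[\chi_a(b)\,\mathrm{He}_\nu(g)\,\sigma(\langle g,h\rangle+b)\big]=F_r(|h|^2,a)\prod_ih_i^{\nu_i}.
\end{equation}

\subsection{Proof of Theorem~\ref{thm:newton}}\label{app:newton}
Let $\eta=\sqrt{K\log w/w}\le1$. We stack the $L$ layers of a pre-activation into one vector. Let $\|v\|_*$ be the Euclidean norm of the $K$ entries of $v$ that are largest in absolute value. Every other entry is at most $\|v\|_*/\sqrt K$ in absolute value. The set
\[
\Bb=\{s:|s|\le1,\ \|s\|_1\le\sqrt K\}
\]
contains the $K$-sparse unit vectors, and $\wid\,\Bb\le\sqrt K\,\E\|g\|_\infty\le C\sqrt{K\log w}$.

Put $e_t=z-z_t$, $D_t^\ell=\mathrm{diag}\,\sigma'(z_t^\ell)$ and $N_t(v)=\sigma(z_t+v)-\sigma(z_t)-\sigma'(z_t)v$. Entrywise,
\begin{equation}\label{eq:N}
|N_t(v)|\le C\min(|v|,v^2),\quad|N_t'(v)|\le C\min(1,|v|),\quad|N_1(v)-N_0(v)|\le C|z_1-z_0|v^2.
\end{equation}
Define a linear map $J_t:s\mapsto y$ by $y^1=0$ and $y^{\ell+1}=M^{\ell+1}(s^\ell+D_t^\ell y^\ell)$. Define $J^\circ$ in the same way from $M_0$ and $D_0$. Subtracting \eqref{eq:newton} from the network's recursion gives
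\[
e_{t+1}=J_tN_t(e_t).
\]
When $\theta_0$ is regular, $\|J_t\|\le C$ and $\|J^\circ\|\le C$.

\paragraph{Random weights spread sparse signals.} Call a map $F$ on $\Bb$ \emph{adapted} if $F(0)=0$ and its block $\ell$ is determined by the first $\ell$ layers of $\theta_0$, and is $C$-Lipschitz when these are regular. We claim that, with probability at least $1-w^{-B-1}$, $\theta_0$ is regular and
\begin{equation}\label{eq:spread}
\sup_{s\in\Bb}\|J^\circ F(s)\|_*\le C\eta.
\end{equation}
Condition on the first $\ell$ layers, assumed regular. Block $\ell+1$ of $J^\circ F(s)$ is $w^{-1/2}W_0^{\ell+1}H(s)$, where $H$ is now a fixed $C$-Lipschitz map with $H(0)=0$. Apply (F2) with $\mathcal U=H(\Bb)$ and $\mathcal V$ the $K$-sparse unit vectors. The supremum for this block then has mean at most $C\eta$. It is $C/\sqrt w$-Lipschitz in $W_0^{\ell+1}$, so (F1) and a sum over the blocks prove the claim. We use \eqref{eq:spread} for the identity and for one further map, specified below.

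\paragraph{The perturbed weights do so too.} If $|z_t-z_0|\le C\sqrt K$, then every $s$ satisfies
\begin{equation}\label{eq:pert}
|J_ts-J^\circ s|\le C\big(\eta|s|+\|J^\circ s\|_*\big).
\end{equation}
To see this, let $y=J_ts$ and $\bar y=J^\circ s$. Then
\[
y^{\ell+1}-\bar y^{\ell+1}=(M^{\ell+1}-M_0^{\ell+1})(s^\ell+D_0^\ell\bar y^\ell)+M^{\ell+1}(D_t^\ell-D_0^\ell)\bar y^\ell+M^{\ell+1}D_t^\ell(y^\ell-\bar y^\ell).
\]
The first term has norm at most $C\eta|s|$. The diagonal of $D_t^\ell-D_0^\ell$ has bounded entries and Euclidean norm at most $C\sqrt K$. Treating the $K$ largest entries of $\bar y^\ell$ separately bounds the second term by $C\|\bar y\|_*$. Induction on $\ell$ gives \eqref{eq:pert}. With \eqref{eq:spread} for the identity, it follows that
\begin{equation}\label{eq:sparse}
\|J_ts\|_*\le C\eta\qquad\text{for all }s\in\Bb.
\end{equation}

\paragraph{The iteration.} We show that, for $t\ge1$,
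\begin{equation}\label{eq:ind}
\|e_t\|_*\le C\eta^t\sqrt K,\qquad|e_t|\le C\eta^{t-1}\sqrt K.
\end{equation}
The first bound proves the theorem. The constants may grow with $t$, which is harmless because $e_t=0$ for $t\ge L$. The second bound and \eqref{eq:reg} give $|z_t-z_0|\le C\sqrt K$, as \eqref{eq:pert} requires.

\emph{First step.} By \eqref{eq:reg} and \eqref{eq:N}, the vector $s_0=N_0(e_0)$ lies in $C_1\sqrt K\,\Bb$ for a constant $C_1$. Now \eqref{eq:sparse} gives \eqref{eq:ind} for $t=1$. We also have $\|J^\circ s_0\|_*\le C_2\eta\sqrt K$ for a constant $C_2$, and $|e_1-J^\circ s_0|\le C\eta\sqrt K$.

\emph{Second step.} Let $\clip$ be the entrywise projection onto $[-C_2\eta,C_2\eta]$. Put $v=\clip(J^\circ s_0)$ and $u=e_1-v$. Clipping affects only the $K$ largest entries, so $|u|\le C\eta\sqrt K$. By \eqref{eq:N}, entrywise,
\[
|N_1(v+u)-N_0(v)|\le C\min(|u|,u^2)+C\eta|u|+C\eta^2|z_1-z_0|.
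\]
We can therefore write
\[
N_1(e_1)=N_0(v)+s_1+s_1',\qquad s_1\in C\eta\sqrt K\,\Bb,\qquad|s_1'|\le C\eta^2\sqrt K.
\]
On the range of $\clip$, the map $N_0$ is $C\eta$-Lipschitz. Hence
\[
F(s)=\frac{N_0\big(\clip(C_1\sqrt K\,J^\circ s)\big)}{\eta\sqrt K}
\]
is adapted, and it does not depend on $\theta$. Applying \eqref{eq:spread} to it gives $\|J^\circ N_0(v)\|_*\le C\eta^2\sqrt K$. Since $|N_0(v)|\le C\eta\sqrt K$, inequality \eqref{eq:pert} gives the same bound for $\|J_1N_0(v)\|_*$. The terms $J_1s_1$ and $J_1s_1'$ obey it too, by \eqref{eq:sparse} and $\|J_1\|\le C$. Finally, $|e_2|\le C|N_1(e_1)|\le C\eta\sqrt K$. This proves \eqref{eq:ind} for $t=2$.

\emph{Later steps.} For $t\ge2$, split $N_t(e_t)=s_t+s_t'$, where $s_t$ is its restriction to the positions of the $K$ largest entries of $e_t$. Then $s_t\in C\eta^t\sqrt K\,\Bb$ and
\[
|s_t'|\le C\,\frac{\|e_t\|_*}{\sqrt K}\,|e_t|\le C\eta^{2t-1}\sqrt K\le C\eta^{t+1}\sqrt K.
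\]
Applying $J_t$ and \eqref{eq:sparse} gives \eqref{eq:ind} for $t+1$. \qed

\subsection{Proof of Theorem~\ref{thm:upper}}\label{app:upper}
Put $\phi(u)=\sigma(u)-u\sigma'(u)$. The bracket in \eqref{eq:newton} equals $\phi(z_t^\ell)+\sigma'(z_t^\ell)z_{t+1}^\ell$. We call the entries of $\phi(z_0)$ and $\sigma'(z_0)$ the \emph{initial features}.

\begin{lemma}\label{lem:poly}
Fix $B\ge1$. To each initial feature one can attach a polynomial in $x$, depending on $\theta_0$, of degree at most $(\log w)^C$, with the following property. For each $x$, with probability at least $1-w^{-B}$, all features are within $w^{-B}$ of their polynomials and all coefficients are bounded by $\exp((\log w)^C)$.

If $|I|\le d^{1-\kappa}$, the same holds with polynomials in $x_I$ that depend on $(\theta_0,x_{I^c})$, with degree at most $C$ and coefficients bounded by $w^C$.
\end{lemma}
\begin{proof}
Pre-activations are conditionally Gaussian, with bounded variance when the preceding layers are regular. So, with probability at least $1-w^{-B}$, $\theta_0$ is regular and $\|z_0\|_\infty\le\log w$.

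The functions $\sigma,\sigma',\phi$ are analytic and $O(\log w)$ in an ellipse with foci $\pm2\log w$ and constant minor axis. By Bernstein's theorem \citep[Theorem 8.2]{tref}, polynomials of degree $k$ approximate them on $[-2\log w,2\log w]$ within $C(\log w)^2e^{-ck/\log w}$. With $k=C(\log w)^2$, this is below any prescribed power of $w$. Substitute these polynomials into the network $\theta_0$. Errors in the supremum norm grow by at most $C\sqrt w$ per layer, which gives the required accuracy.

A polynomial of degree $k$ bounded by $M$ on $[-1,1]$ is bounded by $M(2|u|)^k$ for $|u|\ge1$. The composed polynomials are therefore bounded by $\exp((\log w)^C)$ on the whole cube, and so are their multilinear coefficients.

For the second statement, let $\rho=\sqrt{|I|/d}\le w^{-\kappa/(2A)}$. Feed the network $\theta_0$ with $(ux_I/\rho,x_{I^c})$, for $u\in[0,\rho]$, so that $h^0$ moves at unit speed. For $r\ge1$, each entry of $\partial_u^rz_0^\ell$ is conditionally a centred Gaussian of variance $|\partial_u^rh_0^{\ell-1}|^2$. By the chain rule and induction on $\ell$, every moment of every such derivative is bounded by a constant. The same then holds for the features.

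The Taylor polynomial of order $r$ of a feature at $u=0$, evaluated at $u=\rho$, is a polynomial of degree at most $r$ in $x_I$. Its error has $L^2(\prior)$ norm at most $C\rho^{r+1}$, and its mean square over uniform $x_I$ has bounded expectation. Take $r$ large, and conclude by Markov's inequality, Parseval's identity and a union bound over the features.
\end{proof}

The next lemma converts Newton iterates into circuits. Replacing smooth units by sums of thresholds is classical \citep{maass}.

\begin{lemma}\label{lem:circ}
Fix $j\ge1$ and $B\ge1$, and let $1\le K\le w/(4\log w)$. With probability at least $1-e^{-K}$ over $\theta\sim\prior$, there is a function $\psi$ such that
\[
\Pd\big(|f_\theta(x)-\psi(x)|>\varepsilon\big)\le w^{-B},\qquad\varepsilon=C\sqrt K\,(K\log w/w)^{j/2}+1/w,
\]
and a positive multiple of $\psi$ is the argument of the output gate of a circuit of depth $j$ and size $\exp((\log w)^C)$.

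For a sparse task, $\psi$ can instead be chosen so that, for each value of $x_{I^c}$, it has this form as a function of $x_I$, with size $w^C$. In both cases, if $j\ge2$, the coefficients of $\psi$ on the gates of layer $j-1$ and its constant term have absolute sum at most $w^{C_0}$, where $C_0$ does not depend on $B$.
\end{lemma}
\begin{proof}
Apply Theorem~\ref{thm:newton}, with budget $\lceil3K\rceil$, and Lemma~\ref{lem:poly}, both with a large exponent $B'\ge B+1$. Call $x$ \emph{good} for $\theta_0$ if both conclusions hold. By Fubini's theorem and Markov's inequality, the regular $\theta_0$ for which good inputs have probability at least $1-w^{-B}$ form a set of measure at least $1/2$. By (F1), with probability at least $1-e^{-K}$, there is such a $\theta_0$ with $|\theta-\theta_0|^2\le3K$. It remains to compute $z_j^L$ within $1/w$ on the good inputs. There, all iterates have entries in $[-w,w]$, by \eqref{eq:reg} and \eqref{eq:ind}.

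\emph{The first iterate is a polynomial.} Replace the initial features in \eqref{eq:newton} by their polynomials. This gives polynomials that are within $w^{C-B'}$ of $z_1$ on good inputs, with this $C$ independent of $B'$. Their degrees and coefficients obey bounds of the same form as in Lemma~\ref{lem:poly}. In the sparse case, we set $\psi=0$ for the values of $x_{I^c}$ at which the coefficient bound fails.

\emph{Each further iterate takes one layer.} For $t\ge1$ we have $z_t^1=z^1$. Hence $z_{t+1}=\Phi(z_t)$, for a map $\Phi$ that depends only on $\theta$. Expand the matrix products in \eqref{eq:newton} along paths through the network. Each entry of $\Phi$ becomes a sum of $w^C$ terms. A term depends on at most $L$ coordinates, one per layer, and on $[-w,w]^L$ its size and Lipschitz constant are at most $w^C$.

Extend such a term periodically by reflection. Its Fej\'er mean of order $Q$ is within $w^C(\log Q)/Q$ of it, and is a sum of at most $(2Q+1)^L$ cosines of affine forms, with coefficients bounded by $w^C$. On a bounded interval, the cosine is within $\Delta$ of a step function with jumps of size at most $\Delta$ at the multiples of $\Delta$. Each jump is a threshold gate. If the argument of each gate is perturbed by at most $\Delta$, at most three of these gates change.

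Take $Q$ and $1/\Delta$ to be large powers of $w$. For every $B_0$, we obtain a $B_1$ and a layer of at most $w^{B_1}$ gates, with coefficients bounded by $w^{B_1}$, from which an affine read-out of total weight at most $w^{B_1}$ recovers $\Phi$ within $w^{-B_0}$. This remains true when the gates' arguments are perturbed by at most $w^{-B_1}$.

\emph{Assembling the circuit.} Stack $j-1$ such layers on the polynomials, merging each read-out into the affine forms of the next layer. Choose the accuracies from the top down, so that each layer receives its input within its tolerance, and choose $B'$ last. Finally, round all coefficients to a fine enough grid, and rescale them to integers. The mesh can be an inverse power of $w$ divided by the number of inputs to the gate. The total weight of the top read-out was fixed first, so it does not depend on $B$.
\end{proof}

The last lemma rules out small margins. Its first step is the usual argument for the least eigenvalue of a feature matrix \citep[see][]{nguyen}.

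\begin{lemma}\label{lem:margin}
Fix $\tau>0$, and let $1\le K\le w^{1-8\tau}$. With probability at least $1-2e^{-K}$ over $\theta\sim\prior$, we have $\Pd(|f_\theta(x)|\le w^{-\tau})\le Cw^{-\tau}$.
\end{lemma}
\begin{proof}
Put $N=\lceil w^{1-\tau}\rceil$ and $N_1=\lceil w^{1-3\tau}\rceil$. Draw $\theta_0\sim\prior$ and $N$ independent inputs, and let $G^\ell$ be the Gram matrix of their vectors $h_0^\ell$. We first show that $G^{L-1}\succeq c_1\mathrm{Id}$ with probability $1-o(1)$, for a constant $c_1>0$.

Apply Bessel's inequality to the orthogonal functions $\chi_a\mathrm{He}_\nu$ of total degree $r$. By \eqref{eq:herm},
\[
\E\big[G^{\ell+1}\mid G^\ell\big]\succeq\frac{e^{-a^2}}{r!}\,\Lambda\,(G^\ell)^{\circ r}\Lambda,\qquad\Lambda=\mathrm{diag}\big(F_r(G^\ell_{ii},a)\big),
\]
where $\circ r$ denotes the entrywise power. For $\ell=0$, choose a constant $r$ with $Nd^{-\kappa r}\le1/2$. Assumption~\ref{as:task} then gives $(G^0)^{\circ r}\succeq\mathrm{Id}/2$ with probability $1-o(1)$. For $\ell\ge1$, choose $r=1$. In each case, pick $a$ with $F_r(q_\ell,a)\ne0$. By \eqref{eq:norm} and $N=o(w)$, the diagonal of $\Lambda$ is bounded away from zero with probability $1-o(1)$.

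The matrix $G^{\ell+1}$ is an average of $w$ conditionally i.i.d.\ terms $\xi\xi^\top$, where the entries of $\xi$ are sub-Gaussian. Discarding the terms with $\|\xi\|_\infty>\log w$ changes the conditional mean by $o(1)$ in operator norm. Now (F3), with $M=N(\log w)^2$, completes the induction.

Let $\Omega$ be the set of regular hidden weights for which $G^{L-1}\succeq c_1\mathrm{Id}$ has conditional probability at least $1/2$. It has measure $1-o(1)$. Fix a point of $\Omega$ and a subspace $V$ of dimension $N_1$. If $N'$ vectors have Gram matrix at least $c_1\mathrm{Id}$, their squared distances to $V$ sum to at least $c_1(N'-N_1)$. So, with probability at least $1/2$, at most $2N_1$ of the $N$ inputs satisfy $\mathrm{dist}(h_0^{L-1},V)^2<c_1/2$. Their number is binomial, and therefore
\begin{equation}\label{eq:far}
\Pd\big(\mathrm{dist}(h_0^{L-1}(x),V)^2<c_1/2\big)\le CN_1/N\le Cw^{-\tau}.
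\end{equation}

By (F1), with probability at least $1-e^{-K}$, the hidden weights of $\theta$ are within $\sqrt{3K}$ of a point of $\Omega$. Fix such weights and write $h=h^{L-1}$. By \eqref{eq:reg}, $|h|\le C$ and $|h-h_0^{L-1}|=o(1)$, uniformly in $x$. Let $V$ be spanned by the top $N_1$ eigenvectors of $\Pd[hh^\top]$. On $V^\perp$, this matrix has norm at most $C/N_1$. Condition on everything except the component of $W^L$ in $V^\perp$. As a function of that component,
\[
\Psi=\Pd\big[(2-w^\tau|f_\theta(x)|)_+\big]
\]
is $Cw^\tau/\sqrt{N_1}$-Lipschitz. Outside the event in \eqref{eq:far}, $f_\theta(x)$ is Gaussian with variance at least $c$, so $\E\Psi\le Cw^{-\tau}$. By (F1), $\Psi\le Cw^{-\tau}+Cw^\tau\sqrt{K/N_1}\le Cw^{-\tau}$ with probability at least $1-e^{-K}$. Since $\Psi\ge\Pd(|f_\theta|\le w^{-\tau})$, the lemma follows.
\end{proof}

We can now prove Theorem~\ref{thm:upper}. Take $K=2w^\beta$. Since $(j+1)\beta<j$, there is $\tau>0$, depending only on $\beta$ and $j$, such that $\varepsilon\le w^{-2\tau}$ and $K\le w^{1-16\tau}$. Apply Lemma~\ref{lem:circ} with $B=1$, and Lemma~\ref{lem:margin} with exponent $2\tau$. Outside an event of prior probability at most $3e^{-K}\le\exp(-w^\beta)$, the sign of $\psi$ has error at most
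\[
\Pd(yf_\theta(x)\le\varepsilon)+1/w\le\trisk(\theta)+Cw^{-2\tau}\le\trisk(\theta)+w^{-\tau}.
\]
In the general case, this sign is the required circuit. In the sparse case, choose the value of $x_{I^c}$ with the least conditional error. By independence, the corresponding circuit in $x_I$ has that same error on the task. For the loss with margin $1$, the leftmost expression already suffices, so Assumption~\ref{as:task} is not needed. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}\label{app:lower}
Since $S\le w\le d^A$, the monomials of the circuit have degree at most $A$.

\begin{lemma}\label{lem:mono}
Let $1\le|U|=r\le A$ and $1\le\ell<L$. There is a vector $v\in\R^w$, determined by the first $\ell$ layers, such that $\prior[|v|^4]\le Cd^{2r}$ and, for every $x$,
\[
\prior\big[(\langle v,h^\ell(x)\rangle-x_U)^2\big]\le Cd^r/w.
\]
\end{lemma}
\begin{proof}
For $\ell=1$, choose $a$ with $F_r(1,a)\ne0$ and set
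\[
v_i=\frac{d^{r/2}\chi_a(b^1_i)}{\sqrt w\,F_r(1,a)}\prod_{k\in U}W^1_{ik}.
\]
By \eqref{eq:herm}, $\langle v,h^1\rangle$ is an average of $w$ independent terms, of mean $x_U$ and variance at most $Cd^r$.

Given $v$ for layer $\ell$, choose $a$ with $F_1(q_\ell,a)\ne0$ and set
\[
v_i'=\frac{\chi_a(b_i^{\ell+1})\,(W^{\ell+1}v)_i}{\sqrt w\,F_1(q_\ell,a)}.
\]
By \eqref{eq:herm}, the conditional mean of $\langle v',h^{\ell+1}\rangle$ is $\langle v,h^\ell\rangle F_1(|h^\ell|^2,a)/F_1(q_\ell,a)$. This differs from $x_U$ by at most $C|\langle v,h^\ell\rangle-x_U|+C\big||h^\ell|^2-q_\ell\big|$. The conditional variance is at most $C|v|^2(1+|h^\ell|^2)/w$, and $\prior[|v'|^4]\le C\prior[|v|^4]$. We conclude by \eqref{eq:norm} and the Cauchy--Schwarz inequality.
\end{proof}

\paragraph{The posterior.} Draw the first $L-j$ layers from the prior. Layer $i$ of the circuit will be held in layer $L-j+i$ of the network. For $i<j$, each node $g$ of that layer has a \emph{read-out} $\hat g=\langle v_g,h^{L-j+i}\rangle+c_g$. Lemma~\ref{lem:mono} provides the read-outs for $i=0$, the constant monomial being exact. Put
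\[
m_i=\lceil w^{1-i/j}\rceil,\qquad T_1=S^2\log w,\qquad T_{i+1}=T_i^4.
\]
A gate $g$ of layer $i$ is the sign of $u_g=\frac12+a_0+\sum_ka_kg_k$, and $|u_g|\ge1/2$. Let $\hat u_g$ be the same expression with the read-outs $\hat g_k$ in place of the $g_k$. It is an affine function of the preceding hidden layer.

If $i<j$, assign $m_i$ pairs of neurons to $g$. There is room for this, since $2Sm_i\le w$. Shift the means of their incoming weights and biases so as to add $T_i^3\hat u_g$ to the first pre-activation $\zeta$ of each pair, and $T_i^3\hat u_g+T_i^2$ to the second, $\zeta'$. The \emph{value} of the pair is $\sigma(\zeta)$ if $r=0$ in Assumption~\ref{as:act}, and $(\sigma(\zeta')-\sigma(\zeta))/T_i^2$ if $r=1$. To obtain $\hat g$, average the $m_i$ values and apply the affine map that sends $\sigma_\pm$ to $\pm1$. Then $|v_g|^2\le Cw/m_i$ and $|c_g|\le C$.

For $i=j$, add $T_j^3\hat u_g$ to the output in the same way. All variances, and all other means, are unchanged.

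\paragraph{Accuracy.} Fix $x$. By Lemma~\ref{lem:mono}, \eqref{eq:norm} and Markov's inequality, with probability at least $1-CS^4/\sqrt w$, we have $|h^{L-j}|\le C$ and all monomials are read within $1/(4S^2)$.

Suppose that layer $i-1$ of the circuit is read within $1/(4S^2)$, and that the hidden layer $h$ holding it satisfies $3\sqrt{\log w}\,(1+|h|)\le T_i$. Then $|\hat u_g-u_g|\le1/4$ for the gates of layer $i$. Each pre-activation is its shift plus a centred Gaussian of variance $1+|h|^2$. With probability at least $1-1/w$, all these Gaussians are at most $T_i$ in absolute value.

On that event, $\zeta$ and $\zeta'$ have the sign of $g$ and exceed $T_i$ in absolute value, and $\zeta'-\zeta=T_i^2+O(T_i)$. By Assumption~\ref{as:act} and the mean value theorem, $|\hat g-g|\le C/T_i\le1/(4S^2)$. The new hidden layer has norm at most $CT_i^3S^2$, so the hypothesis holds for $i+1$. At the output, we get $\mathsf c(x)f_\theta(x)\ge T_j^3/4-T_j\ge\log w$.

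For the second moment, note that the read-outs of the monomials have bounded $L^2(\pi)$ norm. Each later read-out is an average of affine functions of activations, with bounded coefficients. Each layer therefore multiplies the bound on the $L^2(\pi)$ norms of the pre-activations and read-outs by at most $CT_i^3S^2$. This gives $\pi[f_\theta(x)^2]\le(S\log w)^{C_L}$.

\paragraph{Divergence.} The shifts in a layer depend only on earlier layers. By the chain rule, $\KL(\pi,\prior)$ is half the expected sum of their squared norms. Layer $i$ shifts at most $2Sm_i$ rows. The read-outs that it uses satisfy $\pi[|v_g|^2]\le CSw/m_{i-1}$, including when $i=1$, where $m_0=w$. Its contribution is thus at most $CT_i^6S^6\,m_iw/m_{i-1}\le CT_i^6S^6\,w^{1-1/j}$. Summing over $i\le j$ completes the proof. \qed

\subsection{Proof of Theorem~\ref{thm:catoni}}\label{app:catoni}
For the first part, apply Theorem~\ref{thm:upper} with some $\beta'\in(\beta,1-1/(j+1))$. By \eqref{eq:mass}, a posterior of divergence at most $n\log w$ gives probability at most $2w^{\beta-\beta'}\log w$ to the event considered there. This proves the bound on $\pi[\trisk]$, after decreasing $\tau$. For every other posterior, the right-hand side of \eqref{eq:cat} exceeds $1$. The bound on $\Bmin$ follows on the event where \eqref{eq:cat} holds.

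For the second part, let $\mathsf c$ attain $\err_j(w^\tau)$, and take $\pi$ from Theorem~\ref{thm:lower}. If $\tau$ is small enough in terms of $\beta$, $j$ and $L$, then $1\le w^{\beta-4\tau}$, the divergence is at most $w^{\beta-4\tau}$, and $\pi[R]$ exceeds the empirical error of $\mathsf c$ by at most $w^{-2\tau}$. By Hoeffding's inequality, that error is at most $\err_j(w^\tau)+w^{-3\tau/2}$ with probability tending to one. The last three terms of \eqref{eq:cat} sum to $O(w^{-2\tau})$. \qed

\subsection{Proof of Corollary~\ref{cor:explicit}}\label{app:explicit}
Both tasks are sparse and satisfy Assumption~\ref{as:task}, with $\kappa=1/4$. Parity is an alternating sum of thresholds of $x_1+\dots+x_m$, so it has a circuit of depth $2$ and size $O(d)$. Computing the conjunctions first gives a circuit of depth $3$ and size $O(d)$ for the generalised inner product.

For large $A$, the posteriors of Theorem~\ref{thm:lower} have $\pi[\trisk]=o(1)$. They also have $\pi[\trisk_{\mathrm{ce}}]=o(1)$, by Cauchy--Schwarz and the inequality $\log(1+e^{-u})\le1/w+(1+|u|)\mathbf 1\{u<\log w\}$. So they give probability at least $1/2$ to the events in the statement, and \eqref{eq:mass} yields both right-hand inequalities.

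The sign of a polynomial of degree $k$ disagrees with the parity of $m$ bits on a fraction at least $1/2-O((k+1)/\sqrt m)$ of the cube \citep{aspnes}. Thus $\err_1(w^C)=1/2-o(1)$, and Theorem~\ref{thm:upper} with $j=1$ completes the first claim.

For the second claim, we use the following result of \citet{bns}. Let $p$ players evaluate a function, with player $i$ seeing all bits except the $i$-th of each block. If they exchange at most $b$ bits, the function has correlation at most $2^b\exp(-cm/4^p)$ with the generalised inner product. As observed by \citet{hg}, each monomial of degree below $p$ is fully visible to some player. A gate in layer $1$ of a circuit of size $w^C$ can therefore be evaluated by announcing $p$ partial sums, using $O(p\log w)$ bits. Its correlation with the label is at most $\exp(-d^{1/3})$, and the same holds for a constant.

Apply Lemma~\ref{lem:circ} with $j=2$, $K=w^{2/3-\epsilon}$ and $B=C_0+1$. Then $\varepsilon=o(1)$ and $|\psi|\le w^{C_0}$. Conditioning on $x_{I^c}$ and using the correlation bound gives $\Pd[y\psi]=o(1)$. Let $\mathcal X=\{|f_\theta-\psi|\le\varepsilon\}$, whose complement has probability at most $w^{-C_0-1}$. The cross-entropy is non-negative and satisfies $\log(1+e^{-u})\ge\log2-u/2$. Hence
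\[
\trisk_{\mathrm{ce}}(\theta)\ge\Pd\big[\mathbf 1_{\mathcal X}(\log2-yf_\theta/2)\big]\ge\log2-o(1).
\]
This holds with prior probability at least $1-e^{-K}$, which proves the remaining inequality. \qed

\end{document}
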